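\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Nd}{\mathcal{N}_\delta}
\newcommand{\wg}{\widetilde g}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Avoiding Spurious Maxima of the Profiled Likelihood in FIR Identification: A Sharp Factor of Four for Bounded I.I.D.\ Inputs and Near-Gaussian Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimated profiled maximum likelihood estimator of Liu and Mu identifies a finite impulse response system of order $p$ without knowing the noise density. Its criterion is not concave, so its computation starts from a separate consistent estimator. We determine what it costs to remove the spurious local maxima by input design instead. Let the input be i.i.d.\ with values in an interval of length $\ell$. If its variance exceeds $\ell^2/16$, then some noise densities, arbitrarily close in ratio to the Gaussian, produce at least $3^p-1$ spurious maxima. This holds for the limit criterion and, with probability tending to one, for the sample criterion with Gaussian kernel and bandwidth $n^{-\alpha}$, $0<\alpha<1/6$. The constant is sharp: Beta inputs with variance arbitrarily close to $\ell^2/16$ leave the limit criterion without spurious maxima on any prescribed bounded set, for all noise densities sufficiently close to the Gaussian. The price in the Cram\'er--Rao bound, relative to a binary input, is therefore a factor of four. We also construct one bounded input, with a factor below $21$, whose limit criterion has no spurious maximum anywhere, for every bounded noise density with a finite logarithmic moment. For the limit quadratic entropy criterion, the factor over this larger class is exactly four, and the Marchenko--Pastur law attains it.
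\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}Linear system identification; Nonparametric maximum likelihood; Spurious local maxima; Input design; Minimum error entropy.}

\section{Introduction}

The parameters of a finite impulse response (FIR) system can be estimated efficiently even when the noise density is unknown \cite{bickel}. Liu and Mu \cite{liumu} study two estimators that insert a kernel density estimate into the likelihood. The estimated maximum likelihood estimator (eMLE) computes this density from the residuals of an initial estimator. The profiled version (epMLE), related to \cite{yuan,wol}, recomputes it at every parameter value, so its definition involves no initial estimator.

The computation of the epMLE in \cite{liumu} nevertheless starts from a $\sqrt n$-consistent estimator, because the criterion may have poor local optima. It is natural to ask whether this precaution can be dropped. For parametric models the analogous question is classical \cite{astrom,soder}. Its answer depends on the input, and inputs have been designed to improve convergence to the global optimum \cite{eckhard}. Here one input has to work for a whole class of noise densities.

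The epMLE criterion converges to minus the entropy of the residual. Existing results on entropy criteria mostly concern their global optimum \cite{wol,fan}. Spurious entropy minima are known to occur in blind source separation with multimodal sources \cite{vrins}. Two positive cases follow from standard facts. Exactly Gaussian noise gives no spurious optimum, by the identity of Guo, Shamai and Verd\'u \cite{gsv}. For a Gaussian input, amplification amounts to adding an independent signal, which cannot lower the entropy. The second argument extends to self-decomposable inputs, but these are infinitely divisible and hence unbounded \cite{sato}.

Actuators have a finite range, and within a given range the binary input has the largest variance and the smallest Cram\'er--Rao lower bound (CRLB). To our knowledge, it was not known whether any bounded input avoids spurious maxima for unknown noise, or how much variance such an input can have. We prove the following for bounded i.i.d.\ inputs.
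\begin{enumerate}[(i)]
\item If the CRLB of an input is less than four times that of the binary input, then some arbitrarily small perturbation of Gaussian noise creates at least $3^p-1$ spurious maxima (Theorem \ref{t1}).
\item The factor four is sharp for near-Gaussian noise on bounded parameter sets (Theorem \ref{t2}).
\item An explicit input with factor below $21$ removes all spurious maxima of the limit criterion, for every bounded noise density with a finite logarithmic moment (Theorem \ref{t3}).
\item Over the same noise class, the optimal factor is exactly four for the limit quadratic entropy criterion (Theorem \ref{t4}), while no input works for the limit eMLE criterion (Proposition \ref{p1}).
\end{enumerate}
These results limit what local search from an arbitrary starting point can do. They do not affect the global maximizer or a search started from a consistent estimator.

The lower bound reduces to Siegel's extremal theorem for positive definite functions \cite{siegel}. Turning monotonicity into positivity by differentiation is a known device for bandlimited extremal problems \cite{carneiro}. The proof of Theorem \ref{t2} uses a signed jump kernel, as in the theory of quasi-infinitely divisible laws \cite{lindner}.

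Section \ref{s2} sets up the problem. Section \ref{s3} states the results for the epMLE, Section \ref{s4} treats two related criteria, and Section \ref{s5} concludes. The proofs are in the Appendix.

\textbf{Notation.} The standard normal density is $\phi$, and $\|\cdot\|$ is the Euclidean norm. For densities $g,g_1,g_2$,
\[
H(g)=-\int g\log g,\qquad D(g_1\|g_2)=\int g_1\log\frac{g_1}{g_2},\qquad d^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2 .
\]
Recall that $d^2\le D$, that $H$ is concave, and that convolution with a probability law does not decrease $H$. The Fourier transform of $\mu$ is $\chi_\mu(\omega)=\int e^{i\omega x}\mu(x)\dd x$. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{s2}

\subsection{Finite impulse response systems}

We observe the inputs and outputs of
\[
y_k=x_k^T\beta_0+\varepsilon_k,\qquad x_k=[u_{k-1},\dots,u_{k-p}]^T,\qquad k=1,\dots,n .
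\]

\begin{assum}\label{a1}
The input is i.i.d.\ with mean zero and variance $\sigma^2>0$. The smallest interval containing its support has length $\ell<\infty$.
\end{assum}

\begin{assum}\label{a2}
The noise is i.i.d.\ and independent of the input. Its density $f$ belongs to the class $\mathcal F$ of bounded densities with $\int f(y)\log(1+|y|)\dd y<\infty$.
\end{assum}

Assumption \ref{a2} is in force throughout. It makes all entropies below finite, and it admits every noise law simulated in \cite{liumu}, including the Cauchy law. The near-Gaussian densities are
\[
\Nd=\{f\in\mathcal F:\ (1-\delta)\phi\le f\le(1+\delta)\phi\},\qquad 0<\delta\le1/2 .
\]

\subsection{The profiled likelihood}

We write all criteria in terms of the error $\theta=\beta_0-\beta$, so the true system is $\theta=0$. The residual $e_k(\theta)=\varepsilon_k+x_k^T\theta$ has a density, denoted by $g_\theta$. With $K_h=h^{-1}K(\cdot/h)$, the epMLE criterion and its limit in \cite{liumu} are
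\[
\wh L_n(\theta)=\frac1n\sum_{k=1}^n\log\Big\{\frac1n\sum_{j=1}^nK_h\big(e_k(\theta)-e_j(\theta)\big)\Big\},\qquad L(\theta)=-H(g_\theta).
\]

\begin{assum}\label{a3}
The kernel is $K=\phi$, and $h=n^{-\alpha}$ with $0<\alpha<1/6$.
\end{assum}

This is the kernel of the simulations in \cite{liumu}, and the range of $\alpha$ contains the range $(1/8,1/6)$ used there.

\begin{defn}
A \emph{trap} of a continuous function $F$ on $\R^p$ is a compact box $B$ with $0\notin B$ and $\max_BF>\max_{\partial B}F$. The function $F$ is \emph{radially decreasing} if it decreases strictly along every ray from the origin.
\end{defn}

A trap contains a spurious local maximum. A continuous ascent path that starts in $B$ above the level $\max_{\partial B}F$ never leaves $B$. A radially decreasing function has no local maximum other than the origin.

\subsection{The price of an input}

If $f$ has finite Fisher information $I(f)$, the CRLB is $(n\sigma^2I(f))^{-1}I_p$. Always $\sigma^2\le\ell^2/4$, with equality for the symmetric binary input. We call
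\[
\kappa=\frac{\ell^2}{4\sigma^2}
\]
the \emph{price} of the input. It is the factor by which the sample size must grow to match the CRLB of the binary input with the same range. The binary, arcsine and uniform laws have prices $1$, $2$ and $3$. Adding a constant to the input changes neither $\wh L_n$ nor $L$, so the position of the range is immaterial. We also put
\[
M(\omega)=|\E e^{i\omega u_1}|^2 .
\]

\section{Spurious maxima of the profiled likelihood}\label{s3}

\subsection{Lower bound}

\begin{thm}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a3} hold.
\begin{enumerate}[(i)]
\item If $\kappa<4$, then $M$ is not monotone on $[0,\infty)$.
\item Suppose $M$ is not monotone on $[0,\infty)$. For every $p\ge1$ and $\delta\in(0,1/2]$ there is an even, real-analytic $f\in\Nd$ with finite Fisher information for which $L$ has $3^p-1$ traps with disjoint interiors, all contained in $\{\|\theta\|\le\delta\}$. With probability tending to one, all of them are traps of $\wh L_n$.
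\end{enumerate}
\end{thm}

\begin{rmk}
Part (ii) also covers inputs with a large price. A Gaussian input clipped at $\pm c$ has characteristic function $2q\cos(c\omega)+o(1)$ as $\omega\to\infty$, where $q>0$ is the mass at each endpoint. Thus clipping, however rare, destroys the favourable property of Gaussian inputs.
\end{rmk}

\begin{rmk}
A symmetric input with monotone $M$ has $\kappa\ge8$. Its characteristic function is real and analytic, so it must be positive and nonincreasing. Lemma \ref{lvar} with $W=u_1$ then gives $\sigma^2\le(\ell/2)^2/8$. Inputs that approach the factor four are therefore asymmetric.
\end{rmk}

\subsection{Sharpness of the factor four}

The Beta$(a,b)$ density is proportional to $x^{a-1}(1-x)^{b-1}$ on $(0,1)$. The price of Beta$(1/2,b)$ is $(2b+1)^2(2b+3)/(16b)$, which tends to $4$ as $b\downarrow3/2$.

\begin{thm}\label{t2}
Let the input be i.i.d.\ with a centred and scaled Beta$(1/2,b)$ law, where $3/2<b<5/2$. For every $p\ge1$ and $0<\rho<\infty$ there is $\delta>0$ such that the following hold for every $f\in\Nd$.
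\begin{enumerate}[(i)]
\item $L$ is radially decreasing on $\{\|\theta\|\le\rho\}$.
\item Under Assumption \ref{a3}, for every $r\in(0,\rho)$, with probability tending to one, $\theta^T\nabla\wh L_n(\theta)<0$ for all $r\le\|\theta\|\le\rho$.
\end{enumerate}
\end{thm}

By (ii), any sequence of stationary points of $\wh L_n$ in the ball is consistent, however it was found. Theorems \ref{t1} and \ref{t2} together give the exact constant. Fix $p$ and $\rho$, and consider the inputs for which $L$ has no spurious maximum in the ball for any noise density in some $\Nd$. The infimum of their prices is $4$.

\subsection{One bounded input for all noise densities in $\mathcal F$}

\begin{thm}\label{t3}
Let the input be i.i.d., obtained by centring and scaling the density proportional to
\[
e^{-x}-e^{-9},\qquad 0\le x\le9 .
\]
Then $\kappa<21$, and $L$ is radially decreasing on $\R^p$ for every $p\ge1$ and every $f\in\mathcal F$.
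\end{thm}

Hence the infimal price of removing all spurious maxima of $L$ over $\mathcal F$ lies in $[4,21)$. We do not determine its exact value. The theorem also shows that a variable $U$ need not be self-decomposable for the entropy of $X+tU$ to increase in $t>0$ for every independent $X$ with density in $\mathcal F$.

\section{Related criteria}\label{s4}

\subsection{Quadratic entropy}

Omitting the logarithm in $\wh L_n$ gives the minimum error entropy criterion of Erdogmus and Principe \cite{erdogmus}. Its population version at vanishing bandwidth is $Q(\theta)=\int g_\theta^2$. For this criterion the constant is exact over all of $\mathcal F$.

\begin{thm}\label{t4}
Suppose Assumption \ref{a1} holds and $p\ge1$. If $\kappa<4$, then every $\Nd$ contains a density for which $Q$ has $3^p-1$ traps with disjoint interiors. If the input has a centred and scaled Beta$(1/2,3/2)$ law, then $\kappa=4$ and $Q$ is radially decreasing on $\R^p$ for every $f\in\mathcal F$.
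\end{thm}

Up to scale, Beta$(1/2,3/2)$ is the Marchenko--Pastur law with ratio one.

\subsection{The unprofiled likelihood}

The limit criterion of the eMLE in \cite{liumu} is $L_{eM}(\theta)=\E\log f(\varepsilon_1+x_1^T\theta)$. It is also the limit of the log-likelihood with known noise density.

\begin{prop}\label{p1}
For every $p\ge1$ and every i.i.d.\ input with mean zero and variance $\sigma^2\in(0,\infty)$, bounded or not, there is a smooth, even, positive $f\in\mathcal F$ for which $L_{eM}$ has a local maximum at some $\theta\ne0$.
\end{prop}

Profiling is thus essential in Theorem \ref{t3}: it can remove local maxima that are present when the noise density is known.

\section{Conclusion}\label{s5}

For bounded i.i.d.\ inputs, local maximization of the epMLE criterion cannot be made safe from arbitrary starting points unless at least three quarters of the available input variance is given up. This fraction is exact for near-Gaussian noise on bounded parameter sets, and for the limit quadratic criterion over $\mathcal F$. For the limit profiled likelihood over $\mathcal F$, the optimal price lies between $4$ and $21$. Its exact value and the case of dependent inputs remain open.

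\section*{Appendix}

Appendix A proves the main results. It relies on the lemmas in Appendix B, on the uniform convergence proved in Appendix C, and on the auxiliary facts in Appendix D.

\section*{Appendix A: Proofs of main results}

\subsection*{A.1\quad Proof of Theorem \ref{t1}}

The variable $W=u_1-u_2$ satisfies $|W|\le\ell$, $\E W^2=2\sigma^2$ and $\E\cos\omega W=M(\omega)\ge0$. If $M$ is monotone, it is nonincreasing because $M\le M(0)$. Lemma \ref{lvar} then gives $2\sigma^2\le\ell^2/8$, that is, $\kappa\ge4$. This proves (i).

\medskip\noindent\textbf{1. Expand the criterion.} For a constant $A$ chosen below and small $\tau>0$, let
\[
f_\tau(y)=Z_\tau^{-1}\phi(y)\big(1+A\tau\cos(y/\tau)\big),\qquad Z_\tau=1+A\tau e^{-1/(2\tau^2)} .
\]
For small $\tau$, this density is even and analytic, belongs to $\Nd$, and has finite Fisher information. We claim that, uniformly for $s$ in compact sets, as $\tau\to0$,
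\begin{equation}\label{lim}
\frac{L(\tau s)+H(\phi)}{\tau^2}\longrightarrow P_A(s):=\frac{A^2}{4}\prod_{j=1}^pM(s_j)-\frac{\sigma^2}{2}\|s\|^2 .
\end{equation}
Now let $W=x_1^Ts$, which is bounded and centred, and put
\[
G(y)=\E\phi(y-\tau W),\qquad m(y)=\frac{\E[e^{-iW}\phi(y-\tau W)]}{G(y)},\qquad v(y)=\re\big[e^{iy/\tau}m(y)\big].
\]
Then $|v|\le1$ and $g_{\tau s}=Z_\tau^{-1}G(1+A\tau v)$. Since $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$,
\[
L(\tau s)=\int G\log G+A\tau\int Gv(1+\log G)+\frac{A^2\tau^2}{2}\int Gv^2+O(\tau^3).
\]

The first integral equals $D(G\|\phi)-H(\phi)-\tau^2\sigma^2\|s\|^2/2$. With $W'$ an independent copy of $W$,
\[
0\le D(G\|\phi)\le\int G^2/\phi-1=\E e^{\tau^2WW'}-1=O(\tau^4).
\]

For the second integral, note that $(\log G)'=-y+O(\tau)$ and $(\log G)''=-1+O(\tau^2)$ uniformly in $y$. Hence $Gm(1+\log G)$ and its first two derivatives are bounded in $L^1$. Two integrations by parts against $e^{iy/\tau}$ show that the integral is $O(\tau^2)$.

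For the third, $G\to\phi$ in $L^1$ and $m(y)=\E e^{-iW}+O(\tau(1+|y|))$. Therefore
\[
\int Gv^2\to\tfrac12|\E e^{-iW}|^2=\tfrac12\prod_jM(s_j),
\]
which proves \eqref{lim}.

\medskip\noindent\textbf{2. Construct the traps.} Choose $0<\omega_1<\omega_2$ with $M(\omega_1)<M(\omega_2)$. Take $A>\sigma\omega_2$ so large that
\begin{equation}\label{bigA}
\frac{A^2}{8}M(\omega_2)^p\big(M(\omega_2)-M(\omega_1)\big)>\frac{p\sigma^2\omega_2^2}{2}.
\end{equation}
Let $J_0=[-\omega_1,\omega_1]$, $J_1=[\omega_1,A/\sigma]$ and $J_{-1}=-J_1$. For $z\in\{-1,0,1\}^p$ let $B_z=\prod_jJ_{z_j}$, and let $s$ maximize $P_A$ on $B_z$. By \eqref{bigA},
\[
P_A(s)\ge P_A(\omega_2z)\ge A^2M(\omega_2)^p/8>0,
\]
so $\prod_jM(s_j)\ge M(\omega_2)^p/2$. We show that $s\notin\partial B_z$.
\begin{itemize}
\item If $|s_j|=A/\sigma$, then $P_A(s)\le A^2/4-A^2/2<0$.
\item If $|s_j|=\omega_1$ and $z_j=0$, replacing $s_j$ by $0$ increases $P_A$.
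\item If $|s_j|=\omega_1$ and $z_j\ne0$, replace $s_j$ by $z_j\omega_2$. The first term of $P_A$ gains at least the left side of \eqref{bigA}, and the second loses at most $\sigma^2\omega_2^2/2$.
\end{itemize}
Each case is a contradiction, so $\max_{B_z}P_A>\max_{\partial B_z}P_A$. By \eqref{lim}, for small $\tau$ the boxes $\tau B_z$ with $z\ne0$ are traps of $L$ and lie in $\{\|\theta\|\le\delta\}$. Fix such a $\tau$. Lemma \ref{lunif} transfers the finitely many strict inequalities to $\wh L_n$. \qed

\subsection*{A.2\quad Proof of Theorem \ref{t2}}

After translating the input and rescaling $\theta$, we may take the input density to be $\mu=\text{Beta}(1/2,b)$. Let $\nu=\text{Beta}(3/2,b-1)$. By Lemma \ref{lbeta}, Lemma \ref{lder} applies with $a=1/2$, and we use its notation $\wg_j,\Phi_j$. A superscript $0$ refers to the noise density $\phi$. For $f\in\Nd$, the ratios $g/g^0$ and $\wg_j/\wg_j^0$ lie in $[1-\delta,1+\delta]$.

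\medskip\noindent\textbf{1. Small $\theta$.} Let $\|\theta\|\le p^{-1/2}$ and $t=\theta_j\neq0$. With the signed kernel $\zeta$ of Lemma \ref{lbeta}, we have $\wg_j=\int\zeta(x)g(\cdot-tx)\dd x$. Since $\int\zeta=1$ and $|\log g(y)|\le C(1+y^2)$, Fubini's theorem gives
\begin{equation}\label{phiK}
\Phi_j(\theta)=\int\zeta(x)D_{tx}\dd x,\qquad D_z=D(g(\cdot-z)\|g).
\end{equation}

We compare $D_z$ with $2d_z^2$, where $d_z=d(g(\cdot-z),g)$. As $|x_1^T\theta|\le1$, we have $|(\log g^0)'(y)|\le1+|y|$. Hence
\[
|\log g(y-z)-\log g(y)|\le3\delta+|z|(1+|y|+|z|).
\]
The fourth moment of $g$ is bounded uniformly in $f$ and $\theta$. Lemma \ref{lel} and H\"older's inequality with exponents $4/3$ and $4$ give
\[
|D_z-2d_z^2|\le3\delta d_z^2+C|z|(1+|z|)d_z^{3/2}.
\]
By the Cauchy--Schwarz inequality, $|z|=|\int y\,(g(y-z)-g(y))\dd y|\le C(1+|z|)d_z$. The last term above is thus at most $C|z|^{1/2}(1+|z|)^{3/2}d_z^2$. Since $|t|\le1$,
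\begin{equation}\label{cmp}
|D_{tx}-2d_{tx}^2|\le C(\delta+|t|^{1/2})(1+x^2)d_{tx}^2 .
\end{equation}

By Plancherel's theorem, $\lambda=|\chi_{\sqrt g}|^2/(2\pi)$ is a probability density and
\begin{equation}\label{planch}
d_z^2=2\int(1-\cos\omega z)\lambda(\omega)\dd\omega .
\end{equation}
Put $E_t=\int\min(1,t^2\omega^2)\lambda(\omega)\dd\omega>0$. Then $d_{tx}^2\le(4+x^2)E_t$, and Lemma \ref{lbeta} gives
\[
\int\zeta(x)\,2d_{tx}^2\dd x=4\int\big(1-\re\chi_\zeta(t\omega)\big)\lambda(\omega)\dd\omega\ge cE_t .
\]
Together with \eqref{phiK}, \eqref{cmp} and $\int(1+x^4)|\zeta|<\infty$, this yields
\[
\Phi_j(\theta)\ge\big\{c-C(\delta+|t|^{1/2})\big\}E_t ,
\]
where $c$ and $C$ depend only on $b$. Hence there are $\delta_0>0$ and $r_0\in(0,\rho)$ such that $\sum_j\Phi_j(\theta)>0$ whenever $\delta\le\delta_0$ and $0<\|\theta\|\le r_0$.

\medskip\noindent\textbf{2. The remaining $\theta$.} The functions $\Phi_j^0$ are continuous by dominated convergence. With $W=x_1^T\theta$ and an independent standard normal $N$, Lemmas \ref{lder} and \ref{lgsv} give
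\[
\tfrac12\sum_j\Phi_j^0(\theta)=\E\operatorname{Var}(W\mid W+N)>0\qquad(\theta\ne0).
\]
This has a positive minimum on $r_0\le\|\theta\|\le\rho$. The ratio bounds give $|\Phi_j-\Phi_j^0|\le C\delta$ there, uniformly over $f\in\Nd$. For small $\delta$ we conclude that $\sum_j\Phi_j>0$ on $0<\|\theta\|\le\rho$. Lemma \ref{lder} proves (i).

\medskip\noindent\textbf{3. The sample criterion.} Let $L_h$ be as in Appendix C and put $\dot g=\frac12\sum_j(\wg_j-g)$. By \eqref{flow},
\[
\theta^T\nabla L_h(\theta)=\int\dot g\log(K_h*g)+\int g\,\frac{K_h*\dot g}{K_h*g}.
\]
The bounds \eqref{env} hold for $g$ and for each $\wg_j$. They justify the differentiation, make the tails of both integrals uniformly small, and bound $K_h*g$ away from zero on compact intervals.

The maps $\theta\mapsto g,\wg_j$ are continuous into $L^1$. Hence $\Phi_j$ is continuous, and $K_h*g\to g$ and $K_h*\dot g\to\dot g$ in $L^1$ uniformly on the ball. Since $\int\dot g=0$, it follows that $\theta^T\nabla L_h\to-\frac12\sum_j\Phi_j$ uniformly on the ball. This limit has a negative maximum on $r\le\|\theta\|\le\rho$, and Lemma \ref{lunif} proves (ii). \qed

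\subsection*{A.3\quad Proof of Theorem \ref{t3}}

\noindent\textbf{1. Two convolution identities.} Let $Z=1-10e^{-9}$. On $[0,9]$ define the densities
\[
\mu(x)=(e^{-x}-e^{-9})/Z,\qquad \nu(x)=xe^{-x}/Z,\qquad \upsilon(x)=1/9 .
\]
As before, we may take $\mu$ as the input density. We have $(x\mu)'=\mu-\nu$ and $D(\nu\|\mu)<\infty$, so Lemma \ref{lder} applies with $a=1$. Let $\gamma$ be the standard exponential density and $\eta=9/(e^9-1)$, so that $900<1/\eta<901$. Then
\begin{align}
\gamma&=(1-\eta)\mu+\eta\,\upsilon*\gamma,\label{id1}\\
(1-\eta)\gamma*\mu+\eta\,\upsilon*\gamma&=(1-\eta)\nu+\eta\,\gamma(\cdot-9).\label{id2}
\end{align}
Both follow from these values, in which $c_0=(1-\eta)/Z=1/(1-e^{-9})$:
\[
\begin{array}{c|cc}
&0<x<9&x>9\\\hline
\eta\,\upsilon*\gamma&c_0e^{-9}(1-e^{-x})&e^{-x}\\
(1-\eta)\gamma*\mu&c_0xe^{-x}-c_0e^{-9}(1-e^{-x})&(9c_0-1)e^{-x}
\end{array}
\]

Iterating \eqref{id1} shows that $\gamma$ is the density of an independent sum $U+S$. Here $U\sim\mu$, and $S$ is a sum of $N$ independent variables with density $\upsilon$, where $\mathbb P(N=i)=(1-\eta)\eta^i$ for $i\ge0$. Therefore
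\[
\operatorname{Var}U=1-\frac{81}{12}\frac{\eta}{1-\eta}-\frac{81}{4}\frac{\eta}{(1-\eta)^2}>0.969,
\qquad \E(9+S)^2\le81\frac{1+\eta}{(1-\eta)^2}<82 .
\]
The first bound gives $\kappa<21$.

\medskip\noindent\textbf{2. An entropy inequality.} It suffices to show that $\Phi_j(\theta)>0$ when $\theta_j\ne0$. The quantity $\Phi_j$ does not change when the residual is divided by $\theta_j$. We may therefore write $g=f_1*\mu$ and $\wg:=\wg_j=f_1*\nu$, where $f_1\in\mathcal F$ is the density of the rescaled sum of the noise and the other $p-1$ terms.

Put $G=f_1*\gamma$ and $G_9=G(\cdot-9)$. By \eqref{id2},
\[
m:=(1-\eta)\gamma*g+\eta\,\upsilon*G=(1-\eta)\wg+\eta G_9 .
\]
The first expression gives $H(m)\ge(1-\eta)H(\gamma*g)+\eta H(G)$. The second gives
\[
H(m)=(1-\eta)H(\wg)+\eta H(G)+R,\qquad R=(1-\eta)D(\wg\|m)+\eta D(G_9\|m).
\]
With $J=H(\gamma*g)-H(g)$ and $D_*=D(\wg\|g)$, we obtain
\begin{equation}\label{key}
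\Phi_j=H(\wg)-H(g)+D_*\ge J+D_*-R/(1-\eta).
\end{equation}

\noindent\textbf{3. Prove $R\le8\eta\,d^2(\wg,G_9)$.} Fix $y$ and write $v=\wg(y)$, $w=G_9(y)$ and $m=(1-\eta)v+\eta w$. With $\Lambda$ as in Lemma \ref{lel}, the integrand of $R$ is $(1-\eta)\Lambda(v,m)+\eta\Lambda(w,m)$. The weighted mean minimizes this expression over $m$.

If $w\le400v$, replacing $m$ by $v$ bounds the integrand by
\[
\eta\Lambda(w,v)\le\eta(2+\log400)(\sqrt v-\sqrt w)^2.
\]
If $w>400v$, then $m\ge v$ and $m\ge\eta w$, so the integrand is at most
\[
\eta w\log(1/\eta)\le\eta\,(20/19)^2(\log901)(\sqrt v-\sqrt w)^2 .
\]
Both numerical factors are less than $8$.

\medskip\noindent\textbf{4. Prove $d^2(\wg,G_9)\le87(J+D_*)$.} Let $\lambda$ and $d_z$ be as in \eqref{planch}. The mean of an $L^2$-valued random variable minimizes its mean squared distance, so
\begin{align*}
J&=\int\gamma(x)D\big(g(\cdot-x)\,\|\,\gamma*g\big)\dd x
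\ge\int\gamma(x)\,d^2\big(g(\cdot-x),\gamma*g\big)\dd x\\
&\ge1-\int(\gamma*\sqrt g)^2=\int\frac{\omega^2}{1+\omega^2}\lambda(\omega)\dd\omega>0 .
\end{align*}
Since $2(1-\cos\omega z)(1+\omega^{-2})\le4+z^2$, we get $d_z^2\le(4+z^2)J$. Now $G_9=\E g(\cdot-9-S)$, so convexity of $d^2$ gives $d^2(g,G_9)\le86J$. By the triangle and Cauchy--Schwarz inequalities,
\[
d^2(\wg,G_9)\le\big(\sqrt{D_*}+\sqrt{86J}\big)^2\le87(J+D_*).
\]
Finally $\eta/(1-\eta)<1/899$, so \eqref{key} gives $\Phi_j\ge(1-696/899)(J+D_*)>0$. \qed

\subsection*{A.4\quad Proof of Theorem \ref{t4}}

Let $\kappa<4$, and take $f_\tau$, $G$ and $v$ from A.1. Then
\[
Q(\tau s)=\int G^2+2A\tau\int G^2v+A^2\tau^2\int G^2v^2+o(\tau^2).
\]
Plancherel's theorem gives $\int G^2=(1-\tau^2\sigma^2\|s\|^2/2)\int\phi^2+o(\tau^2)$. As in A.1, $\int G^2v=O(\tau^2)$ and $\int G^2v^2\to\frac12\prod_jM(s_j)\int\phi^2$. Hence $\tau^{-2}\{Q(\tau s)/\int\phi^2-1\}\to P_{\sqrt2A}(s)$ uniformly on compact sets, and Step 2 of A.1 supplies the traps.

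For Beta$(1/2,3/2)$ we have $\kappa=4$. By Lemma \ref{lbeta}, $M$ is strictly decreasing on $[0,\infty)$, and therefore positive. The claim follows from
\[
Q(\theta)=\frac1{2\pi}\int|\chi_f(\omega)|^2\prod_jM(\theta_j\omega)\dd\omega .
\]
\qed

\subsection*{A.5\quad Proof of Proposition \ref{p1}}

Let $w\ge0$ be smooth, even and positive exactly on $(-1,1)$. Let $f_A$ be the density proportional to $\phi e^{-Aw}$. Up to a constant independent of $\theta$,
\[
L_{eM}(\theta)=-\sigma^2\|\theta\|^2/2-A\,B_A(\theta),\qquad B_A(\theta)=\E w(\varepsilon_1+x_1^T\theta).
\]
As $A\to\infty$, $f_A$ converges in $L^1$ to the normal density conditioned on $|y|\ge1$. Thus $B_A$ converges uniformly to a continuous function $B$.

We have $B(\theta)>0$ for $\theta\ne0$, because $x_1^T\theta\neq0$ with positive probability. By dominated convergence, $B\to0$ at infinity along the first coordinate axis. Choose $\theta^*$ with $\|\theta^*\|>1$ and $B(\theta^*)<\min_{\|\theta\|=1}B$. For large $A$, $L_{eM}(\theta^*)>\max_{\|\theta\|=1}L_{eM}$. Since $L_{eM}\to-\infty$ at infinity, its maximum over $\{\|\theta\|\ge1\}$ is attained at an interior point. \qed

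\section*{Appendix B: Lemmas used in the proofs of theorems}
\setcounter{lem}{0}\renewcommand{\thelem}{B\arabic{lem}}

\begin{lem}\label{lvar}
If $|W|\le\ell$ and $\Gamma(\omega)=\E\cos\omega W$ is nonnegative and nonincreasing on $[0,\infty)$, then $\E W^2\le\ell^2/8$.
\end{lem}

\begin{proof}
For $x\in\R^2$ define
\[
F(x)=\frac1{2\pi}\E\bigg[\frac{|W|\,\mathbf 1\{\|x\|<|W|\}}{\sqrt{W^2-\|x\|^2}}\bigg].
\]
It vanishes outside the disc of radius $\ell$. Projecting the surface measure of a sphere onto a plane gives
\[
\int_{\|x\|<w}\frac{e^{i\xi^Tx}}{\sqrt{w^2-\|x\|^2}}\dd x=2\pi\frac{\sin(w\|\xi\|)}{\|\xi\|}.
\]
Hence $\int F=\E W^2$, and the Fourier transform of $F$ is $-\Gamma'(\|\xi\|)/\|\xi\|\ge0$. The integral of this transform over $\R^2$ is $2\pi(1-\Gamma(\infty))\le2\pi$. By Fourier inversion, $F$ agrees almost everywhere with a continuous positive definite function whose value at the origin is at most $1/(2\pi)$. Lemma \ref{lsiegel} gives $\E W^2\le(\pi\ell^2/4)/(2\pi)$.
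\end{proof}

\begin{lem}\label{lder}
Let $\mu,\nu$ be compactly supported densities with $D(\nu\|\mu)<\infty$ and $(x\mu)'=a(\mu-\nu)$ as distributions, where $a>0$. Let the input have density $\mu$ and let $f\in\mathcal F$. Write $g=g_\theta$, and let $\wg_j$ be the density of the residual when the $j$-th entry of $x_k$ is replaced by an independent variable with density $\nu$. Put
\[
\Phi_j(\theta)=\int(g-\wg_j)\log g=H(\wg_j)-H(g)+D(\wg_j\|g),
\]
which is zero if $\theta_j=0$. Then $L\le L(0)$, and for $\theta\ne0$ and $0<r_1<r_2$,
\[
L(r_1\theta)-L(r_2\theta)=a\int_{r_1}^{r_2}\sum_j\Phi_j(r\theta)\frac{\mathrm dr}{r}.
\]
\end{lem}

\begin{proof}
The first claim holds because convolution does not decrease entropy. The relation between $\mu$ and $\nu$ is equivalent to $\omega\chi_\mu'=a(\chi_\nu-\chi_\mu)$. Differentiating $\prod_j\chi_\mu(r\theta_j\omega)$ in $r$ shows that, along the ray,
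\begin{equation}\label{flow}
r\,\partial_rg=a\sum_j(\wg_j-g).
\end{equation}
This holds at every $y$ with a continuous right side, because $f$ is bounded and dilation is continuous in $L^1$.

The densities $g$ and $\wg_j$ are bounded by $\sup f$, and their entropies are locally bounded in $r$. Also $D(\wg_j\|g)\le D(\nu\|\mu)$ by data processing. Hence $|\partial_rg|(1+|\log g|)$ is integrable over $[r_1,r_2]\times\R$, where we note that $\partial_rg=0$ when $g=0$. Apply the chain rule to $\int_0^g(1+\log\max(v,\epsilon))\dd v$ and let $\epsilon\downarrow0$. For almost every $y$, the increment of $g\log g$ equals $\int_{r_1}^{r_2}(1+\log g)\partial_rg\dd r$. Integrating over $y$ and using \eqref{flow} completes the proof.
\end{proof}

\begin{lem}\label{lbeta}
Let $\mu=\mathrm{Beta}(1/2,b)$ and $\nu=\mathrm{Beta}(3/2,b-1)$, where $3/2\le b<5/2$. Then $(x\mu)'=(\mu-\nu)/2$, $D(\nu\|\mu)<\infty$, and $M=|\chi_\mu|^2$ is strictly decreasing on $[0,\infty)$. If $b>3/2$, there is a real function $\zeta$ such that
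\[
\nu=\zeta*\mu,\qquad\int\zeta=1,\qquad\int(1+x^4)|\zeta|<\infty,\qquad1-\re\chi_\zeta(\omega)\ge c\min(1,\omega^2).
\]
\end{lem}

\begin{proof}
Direct calculation gives the first two claims and $(1-x)\nu=2(b-1)x\mu$. Taking Fourier transforms,
\[
\omega\chi_\mu'=\tfrac12(\chi_\nu-\chi_\mu),\qquad\omega\chi_\nu'=i\omega\chi_\nu+(b-1)(\chi_\mu-\chi_\nu).
\]
Put $N=|\chi_\mu|^2-|\chi_\nu|^2$ and $\Delta=|\chi_\mu-\chi_\nu|^2$. These equations give
\[
\omega M'=-\tfrac12(N+\Delta),\qquad\omega(|\chi_\nu|^2)'=(b-1)(N-\Delta).
\]
Subtracting, we find for $\omega>0$ that
\[
(\omega^{b-1/2}N)'=(b-\tfrac32)\,\omega^{b-3/2}\Delta .
\]
The zeros of $\Delta$ are isolated, by analyticity. Thus $N\ge0$ and $M$ is strictly decreasing. In particular, $\chi_\mu$ has no real zero.

Now let $s=b-3/2>0$, so that $N>0$ away from the origin. Put $F=e^{-i\omega}\chi_\nu/\chi_\mu$. Its numerator $e^{-i\omega}\chi_\nu$ is the conjugate of the characteristic function of Beta$(b-1,3/2)$. By Lemma \ref{lerd}, as $|\omega|\to\infty$ the denominator has exact order $|\omega|^{-1/2}$ and the numerator is $O(|\omega|^{1-b})$. All their derivatives of positive order are $O(|\omega|^{-3/2})$. Therefore
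\[
F=O(|\omega|^{-s}),\qquad F^{(j)}=O(|\omega|^{-1})\quad(1\le j\le5).
\]

Write $F=\sum_{l\ge0}F_l$ using a smooth dyadic partition of unity. Then $\|F_l\|_2\le C2^{l(1/2-s)}$ and $\|F_l^{(j)}\|_2\le C2^{-l/2}$ for $1\le j\le5$. Let $\zeta_l$ be the inverse transform of $F_l$. Carlson's inequality $\|v\|_1^2\le2\pi\|v\|_2\|xv\|_2$ and Plancherel's theorem give
\[
\|\zeta_l\|_1\le C2^{-ls/2},\qquad\|x^4\zeta_l\|_1\le C2^{-l/2}.
\]
So $\zeta=\sum_l\zeta_l(\cdot-1)$ has the stated integrability and $\chi_\zeta=\chi_\nu/\chi_\mu$. It follows that $\zeta$ is real, $\int\zeta=1$ and $\nu=\zeta*\mu$.

Finally, $1-\re\chi_\zeta=-\omega M'/M=(N+\Delta)/(2M)$. This is positive for $\omega\neq0$, is asymptotic to $2\omega^2\operatorname{Var}(\mu)$ at the origin, and tends to $1$ at infinity.
\end{proof}

\section*{Appendix C: Uniform convergence of the estimated likelihood}
\setcounter{lem}{0}\renewcommand{\thelem}{C\arabic{lem}}

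The convergence result of \cite{liumu} assumes a density bounded away from zero on its support, which excludes $\Nd$. We give a direct proof. Let $g$ be the convolution of $f\in\Nd$ with any law on a fixed bounded interval, and let $\phi_h=K_h*\phi$. Then
\begin{equation}\label{env}
C^{-1}e^{-C|y|}\phi_h(y)\le(K_h*g)(y)\le Ce^{C|y|}\phi_h(y),\qquad0\le h\le1,
\end{equation}
where $K_0*g=g$. Define $L_h(\theta)=\int g_\theta\log(K_h*g_\theta)$.

\begin{lem}\label{lunif}
Suppose Assumptions \ref{a1} and \ref{a3} hold and $f\in\Nd$. Uniformly on compact sets, $\wh L_n-L_h\to0$ and $\nabla\wh L_n-\nabla L_h\to0$ in probability, and $L_h\to L$.
\end{lem}

\begin{proof}
Let $x$ and $\theta$ range over bounded sets, and put
\[
\wh q(e,x,\theta)=\frac1n\sum_jK_h\big(e-\varepsilon_j+(x-x_j)^T\theta\big),\qquad q=\E\wh q=(K_h*g_\theta)(e+x^T\theta).
\]
Then $\wh L_n=n^{-1}\sum_k\log\wh q(\varepsilon_k,x_k,\theta)$ and $L_h=\E\log q(\varepsilon_1,x_1,\theta)$. Gradients are taken in $\theta$. Since $\alpha<1/6$, we can choose $\alpha'$ with $\alpha<\alpha'<1/2-2\alpha$. Put $T=\sqrt{2\alpha'\log n}$.

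\emph{Large noise values.} Both $q$ and $\wh q$ are averages of $h^{-1}\phi(V)$ for some variable $V$. Under the law reweighted by $\phi(V)$, the mean of $e^{V^2/2}$ is $\phi(0)/(hq)$, or $\phi(0)/(h\wh q)$ respectively. Jensen's inequality therefore gives
\[
\|\nabla\log q\|\le Ch^{-1}\sqrt{\log\{\phi(0)/(hq)\}},
\]
and the same bound for $\wh q$. At a sample point, $\phi(0)/(nh)\le\wh q\le\phi(0)/h$. By \eqref{env}, $e^{-C(1+e^2)}\le q\le C$. Thus $\log q$, $\log\wh q$ and their gradients at $(\varepsilon_k,x_k)$ are bounded by $n^{\alpha+o(1)}(1+\varepsilon_k^2)$. Since $\E[(1+\varepsilon_1^2)\mathbf 1\{|\varepsilon_1|>T\}]\le n^{-\alpha'+o(1)}$, the terms with $|\varepsilon_k|>T$ contribute $o_p(1)$ to both criteria and both gradients, uniformly in $\theta$.

\emph{The other noise values.} For $|e|\le T$ we have $q\ge n^{-\alpha'-o(1)}$. The pairs $(\varepsilon_j,x_j)$ are independent within each residue class modulo $p$. The summands of $\wh q$ and $\nabla\wh q$ are $O(h^{-1})$ and $O(h^{-2})$, and their Lipschitz constants in $(e,x,\theta)$ are polynomial in $n$. Hoeffding's inequality on a grid of polynomial size gives, uniformly,
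\[
|\wh q-q|=O_p\big(n^{\alpha-1/2}\sqrt{\log n}\big),\qquad\|\nabla\wh q-\nabla q\|=O_p\big(n^{2\alpha-1/2}\sqrt{\log n}\big).
\]
Hence replacing $\log\wh q$ and its gradient by $\log q$ and its gradient costs $O_p(n^{2\alpha+\alpha'-1/2+o(1)})=o_p(1)$. The new summands are bounded by $n^{\alpha+o(1)}$ and have polynomial Lipschitz constants in $\theta$. The same grid argument shows that their averages are uniformly close to their means. This proves the first two claims.

For the last claim, the densities $g_\theta$ form a compact subset of $L^1$, so $K_h*g_\theta-g_\theta\to0$ in $L^1$ uniformly. By \eqref{env}, both functions are bounded above and away from zero on compact intervals, and the tails of the integrals are uniformly small. Thus $L_h\to L$ uniformly.
\end{proof}

\section*{Appendix D: Auxiliary lemmas}
\setcounter{lem}{0}\renewcommand{\thelem}{D\arabic{lem}}

The first lemma is a two-sided pointwise form of a familiar comparison; see \cite{birge}.

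\begin{lem}\label{lel}
Let $\Lambda(v,w)=v\log(v/w)-v+w$ for $v,w>0$. Then $\Lambda(v,w)-2(\sqrt v-\sqrt w)^2$ lies between $0$ and $(\sqrt v-\sqrt w)^2\log(v/w)$.
\end{lem}

\begin{proof}
By homogeneity take $w=1$ and $v=e^{2r}$. The difference is $N_1=2re^{2r}-3e^{2r}+4e^r-1$. Put $N_2=2r(e^r-1)^2-N_1$. Both vanish at $r=0$. Using $e^t\ge1+t$,
\[
N_1'=4e^{2r}(r-1+e^{-r})\ge0,\qquad N_2'=6e^{2r}-8e^r-4re^r+2\ge2(e^r-1)^2 .
\]
So both have the sign of $r$.
\end{proof}

\begin{lem}[\cite{siegel}; see also \cite{gorb,kr}]\label{lsiegel}
If $F$ is continuous and positive definite on $\R^2$ and vanishes outside the centred disc of radius $\ell$, then $\int F\le\frac14\pi\ell^2F(0)$.
\end{lem}

\begin{lem}[{\cite[Theorem 1]{gsv}}]\label{lgsv}
Let $W$ have finite variance and let $N$ be an independent standard normal variable. For $r>0$, the derivative in $r$ of the entropy of $rW+N$ is $r\,\E\operatorname{Var}(W\mid rW+N)$.
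\end{lem}

\begin{lem}[{\cite[Section 2.8]{erdelyi}}]\label{lerd}
Let $\chi$ be the characteristic function of $\mathrm{Beta}(a,b)$. As $|\omega|\to\infty$, $\chi^{(j)}(\omega)=O(|\omega|^{-\min(a+j,b)})$ for every $j\ge0$. If $a<b$, then $|\omega|^a|\chi(\omega)|$ has a positive limit.
\end{lem}

\begin{thebibliography}{99}
\bibitem{bickel} P.~J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10, 1982.
\bibitem{liumu} Z.~Liu and B.~Mu. Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039, 2026.
\bibitem{yuan} A.~Yuan and J.~G. De Gooijer. Semiparametric regression with kernel error model. \emph{Scand. J. Statist.}, 34, 2007.
\bibitem{wol} E.~Wolsztynski, E.~Thierry, and L.~Pronzato. Minimum-entropy estimation in semi-parametric models. \emph{Signal Process.}, 85, 2005.
\bibitem{astrom} K.~J. \AA str\"om and T.~S\"oderstr\"om. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control}, 19, 1974.
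\bibitem{soder} T.~S\"oderstr\"om. On the uniqueness of maximum likelihood identification. \emph{Automatica}, 11, 1975.
\bibitem{eckhard} D.~Eckhard, A.~S. Bazanella, C.~R. Rojas, and H.~Hjalmarsson. Input design as a tool to improve the convergence of PEM. \emph{Automatica}, 49, 2013.
\bibitem{fan} J.~Fan, T.~Hu, Q.~Wu, and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.
\bibitem{vrins} F.~Vrins, D.-T. Pham, and M.~Verleysen. Mixing and non-mixing local minima of the entropy contrast for blind source separation. \emph{IEEE Trans. Inform. Theory}, 53, 2007.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
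\bibitem{siegel} C.~L. Siegel. \"Uber Gitterpunkte in convexen K\"orpern und ein damit zusammenh\"angendes Extremalproblem. \emph{Acta Math.}, 65, 1935.
\bibitem{carneiro} E.~Carneiro and F.~Littmann. Monotone extremal functions and the weighted Hilbert's inequality. \emph{Port. Math.}, 81, 2024.
\bibitem{lindner} A.~Lindner, L.~Pan, and K.~Sato. On quasi-infinitely divisible distributions. \emph{Trans. Amer. Math. Soc.}, 370, 2018.
\bibitem{erdogmus} D.~Erdogmus and J.~C. Principe. An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. \emph{IEEE Trans. Signal Process.}, 50, 2002.
\bibitem{birge} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem{gorb} D.~V. Gorbachev. Extremum problem for periodic functions supported in a ball. \emph{Math. Notes}, 69, 2001.
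\bibitem{kr} M.~N. Kolountzakis and Sz.~Gy. R\'ev\'esz. On a problem of Tur\'an about positive definite functions. \emph{Proc. Amer. Math. Soc.}, 131, 2003.
\bibitem{erdelyi} A.~Erd\'elyi. \emph{Asymptotic Expansions}. Dover, 1956.
\end{thebibliography}

\end{document}
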